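# The Throughput of First-Come First-Served Takeoff Scheduling Cannot Be Approximated on General Route Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—First-Come First-Served (FCFS) scheduling gives each trip request the earliest conflict-free takeoff time. It is the usual baseline for on-demand Urban Air Mobility (UAM), and its throughput is normally estimated by simulation. We prove that no algorithm, whatever its running time, can estimate this throughput within a constant factor on all networks. The model has fixed routes, sectors of capacity one, independent Bernoulli requests, and a fleet large enough that vehicles are always available. Routes may cross each other repeatedly, and one route in our construction crosses itself. From any two-counter machine, we build a network and a demand profile for which a simple periodic timetable is optimal. If the machine never halts, FCFS attains the optimal throughput along that profile. If it halts, FCFS attains at most an arbitrarily small prescribed fraction of it. It follows that no checkable class of certificates can establish the stability of FCFS in all the cases where it holds.

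## I. Introduction

A UAM operator needs to know how much demand its scheduling rule can carry before waiting times start to grow. Pooladsanj, Savla, and Ioannou [1] posed this question for conflict-free takeoff scheduling. They designed a batch policy, VertiSync, and showed that it maximizes throughput for symmetric networks with large fleets. Their benchmark was FCFS [2], which became over-saturated in their Los Angeles simulation at a demand that VertiSync could serve. They gave no formula for the throughput of FCFS. Other studies of low-altitude airspace also measure throughput by simulation [3].

FCFS is much easier to operate than a centralized optimization, so it matters whether one can tell when it is good enough. There are reasons to expect so. Conflicts have a finite range in time, and optimal schedules for such constraints can be found by dynamic programming [4]. The first-fit rule also has load guarantees in simple periodic settings [5].

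First-in first-out queueing networks can be unstable below their nominal capacity, as Bramson [6] and Seidman [7] showed. The closest work to ours is that of Gamarnik [8] and Gamarnik and Katz [9]. They used counter machines to prove that stability is undecidable for certain priority policies. Their systems have deterministic arrivals, and [9] also uses finite buffers.

Two obstacles prevent such arguments from applying to FCFS. First, there are no priorities to program: every request is treated by the same rule and none is rejected. Second, requests are random. The simulated machine will therefore make errors, and a proof of stability must cover every state that these errors can produce.

This paper overcomes both obstacles. For the model of Section II, in which routes may cross each other and themselves, our contributions are as follows:

1. Under-saturation of FCFS with independent Bernoulli requests is undecidable. The under-saturated instances cannot even be enumerated.
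2. The throughput of FCFS cannot be approximated within any constant factor by any algorithm.
3. Both statements hold for networks whose optimal throughput is known and is attained by an explicit timetable.

To our knowledge, these are the first results of this kind for a first-come first-served rule with random demand.

We take the use of counter machines [10] in stability questions from [8], [9]. Computation with piecewise-constant rates comes from [11], and geometrically shrinking steps from [12]. Our encoding of a graph by differences follows the Sidon set idea of [13]. We add two ideas: a way of making FCFS execute such a computation, and the use of demand noise to stop the computation before that noise corrupts it.

Section II gives the model, and Section III states the results. Section IV constructs the network, and Section V concludes. The analysis is in the appendices.

## II. Problem Formulation

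Time is discrete. A *slot* is a possible takeoff step.

### A. UAM Network Structure

We use a sector model as in [1]. Let $P$ be a finite set of Origin-Destination (O-D) pairs. Each pair has one route, which is a finite sequence of sectors. A flight that takes off at step $x$ occupies the $j$-th sector of its route at step $x+j$. Two routes may share several sectors, and a route may pass through a sector twice.

**Assumption 1.** Each O-D pair has its own two vertiports, with separate pads for takeoff and landing. Vehicles return empty along a private route and recharge in a fixed time. The fleet is large enough that a vehicle is ready for every scheduled takeoff.

A finite fleet suffices, because round trips have fixed durations. Our result therefore does not rely on a shortage of vehicles or energy.

### B. Operational Constraints

Two flights *conflict* if they occupy the same sector at the same step, or if they belong to the same O-D pair and take off fewer than $k_\tau$ steps apart.

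**Lemma 1.** *Let $k_\tau\ge3$. Consider a finite list of triples $(p,p',d)\in P\times P\times\mathbb Z$, with $d\ge k_\tau$ whenever $p=p'$. One can compute a network whose conflicts, apart from the takeoff separation, are exactly those between a takeoff of $p$ at $x$ and a takeoff of $p'$ at $x+d$, for the listed triples and all $x$.*

*Proof.* Start with disjoint routes of equal length. Reserve a block of $2\max|d|+3$ sector indices for each triple. If $j$ is the middle index of that block, identify sector $j$ of route $p$ with sector $j-d$ of route $p'$. ∎

### C. Demand and Performance Metric

Fix a demand profile $\lambda=(\lambda_p)$ and a scale $\rho>0$. At each step, pair $p$ receives a request with probability $\rho\lambda_p$, independently of everything else. The system starts empty. Let $Q_p(t)$ count the requests of pair $p$ that have arrived but not taken off by step $t$.

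Following [1], the network is *under-saturated* if
$$\limsup_{t\to\infty}\mathbb E[Q_p(t)]<\infty\quad\text{for all }p\in P.$$
The *throughput* $\rho_\pi$ of a policy $\pi$ along $\lambda$ is the supremum of the scales at which $\pi$ keeps the network under-saturated. Let $\rho_{\rm opt}$ be the supremum of $\rho_\pi$ over all conflict-free policies.

## III. First-Come First-Served Scheduling

### A. FCFS Policy

**Definition 1 (FCFS Policy).** Requests are processed in order of arrival, with ties broken by a fixed order on $P$. A request arriving at step $t$ *books* the first slot $x\ge t$ that conflicts with no existing booking. Bookings are never changed.

We call the current step the *clock* and the set of bookings the *table*. A blocked slot stays blocked, so successive requests of one pair book increasing slots.

**Example 1.** Take one self-crossing route with $k_\tau=3$, on which takeoffs at distance 4, 8, 10, or 11 conflict. While requests are waiting, FCFS continues the pattern $0,3,6,9,\dots$. It equally continues the pattern $0,5,12,17,\dots$, which has half the rate. Our construction has one fast pattern and many slow ones, and the slow patterns are the states of a program.

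### B. FCFS Throughput

A *two-counter machine* is a finite program acting on two non-negative integer counters, both initially zero. An instruction increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. Halting is undecidable for these machines [10].

**Theorem 1.** *Given an integer $\kappa\ge3$ and a two-counter machine $M$, one can compute a network as in Section II, with one self-crossing route, and a rational profile $\lambda$, with the following properties.*

1. *We have $\rho_{\rm opt}=1$, and one periodic timetable keeps the network under-saturated for every $\rho<1$.*
2. *If $M$ never halts, FCFS keeps the network under-saturated for every $\rho\in[2/\kappa,1)$. Hence $\rho_{\rm FCFS}=1$.*
3. *If $M$ halts, then for every $\rho\in[2/\kappa,1]$, some queue grows linearly under FCFS with positive probability. Hence $\rho_{\rm FCFS}\le2/\kappa$.*

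*Proof.* See Section IV and Appendix D. ∎

### C. Fundamental Limit on Throughput Analysis

**Corollary 1.** *For no constant $C\ge1$ is there an algorithm that, given a network as in Section II and a rational profile, always returns a number in $[\rho_{\rm FCFS}/C,\ C\rho_{\rm FCFS}]$. The same holds for randomized algorithms that succeed with probability at least $2/3$.*

*Proof.* We may take $C$ to be an integer. Choose $\kappa>2C^2$. A correct estimate is at least $1/C$ exactly when $M$ never halts, so it decides halting. For a randomized algorithm, enumerate its finite executions until one of the two answers has accumulated probability above $1/2$. ∎

**Corollary 2.** *The set of networks and rational demands for which FCFS is under-saturated is not recursively enumerable.*

*Proof.* Otherwise, taking $\rho=2/\kappa$ would enumerate the machines that never halt. ∎

**Remark 1.** Corollary 1 covers every simulation procedure with a computable stopping rule. Corollary 2 says that any sound class of checkable stability certificates, such as a class of Lyapunov functions, misses some under-saturated network.

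**Remark 2.** These are worst-case statements. The networks are large and artificial, and the ratios between their demands are chosen exactly. The theorem makes no claim about scales below $2/\kappa$.

## IV. Construction of the Network

### A. Register Programs

Put $a=6\kappa$.

**Definition 2.** A *program* has a finite set $I$ of *registers* and a finite directed graph of *modes*. Register $i$ has an integer top rate $a_i\ge a$. In mode $q$ it has a rational rate $r_i(q)\in[-1,1]\cup\{a_i\}$, and it is *open* if $r_i(q)=a_i$. Each arrow $q\to q'$ has a *trigger*, a register that has negative rate in $q$ and is open in $q'$.

In an *ideal run*, the register values satisfy $\dot y_i=r_i(q)$, and an arrow is followed when its trigger reaches zero. A *phase* is one visit to a mode.

### B. The Program of a Counter Machine

Put $N=4a+1$ and $\delta=N/(4a)$. The *working registers* are:

- four *banks* $\beta=0,1,2,3$, each with registers $(\beta,1),\dots,(\beta,N)$;
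- a *relay* $b$, a *deadline* $z_0$, and a *sentinel* $w$.

There are also three *timers* $z_1,z_2,z_3$. All top rates equal $a$, except that of $w$, which is an integer $K$ chosen below. A bank has *scale* $s$ if its $l$-th register has value $ls$ for every $l$. Rates of working registers are zero unless specified.

**Ticks.** A *tick* divides the scale $s$ of one bank by four. It starts and ends with $y_b=0$, and has $N+1$ phases.

- Register $l$ of the bank has rate $-1$ in phases $1,\dots,l$. It triggers the end of phase $l$ and is open in phase $l+1$.
- For $l<N$, its rate in the remaining phases is $(l/4-a)/(N-l-1+\delta)$.
- The relay is open in phase 1. It then has rate $-a/(N-1+\delta)$ and triggers the end of phase $N+1$.

Both displayed rates lie in $[-1/4,0]$. The first $N$ phases last $s$ each, and the last one lasts $\delta s$. Register $l<N$ moves from $as$ to $ls/4$ in its remaining phases, and register $N$ ends at $a\delta s=Ns/4$.

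**Races.** A *race* compares two banks whose scales differ by a factor of at least two. Both banks run phase 1 together, with one outgoing arrow for each of their first registers. The bank with the smaller scale wins and completes its tick. The registers of the other bank have rate $+1$ in phase 2, which restores their values.

**The sentinel.** A tick of bank 3 at scale $s$ starts with $y_w=(1-1/K)s$. Its first phase is split in two. In the first part, $w$ has rate $-1$ and is the trigger. In the second part, $w$ is open and reaches the value $s$. All other rates are the same in both parts. In phase 2, $w$ has rate $(1-1/K)/4-1$, which prepares it for the next tick. The sentinel computes nothing, but each tick of bank 3 multiplies an error in its value by $-K$.

**Instructions.** Let $s_\beta$ be the scale of bank $\beta$. Counter values $n_1,n_2$ are represented by
$$s_\beta=2\cdot4^{-n_\beta}s_0,\qquad \beta=1,2.$$
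Every instruction of $M$ begins with ticks of banks $3,0,1,2$, in that order. It then continues as follows.

- To increment counter $\beta$, tick bank $\beta$.
- To test counter $\beta$, race banks 0 and $\beta$. If bank 0 wins, the counter was zero; tick banks 1 and 2. Otherwise, tick banks 0 and $3-\beta$ twice each, which completes the decrement.
- To halt, go to the mode $R_1$ defined next.

The modes of all instructions form the *loop*.

**Rounds.** The program has three *rest modes* and a *setup mode*, arranged as
$$R_1\to R_2\to R_3\to\text{setup}\to\text{loop}\to R_1.$$
Timer $z_j$ has rate $-1$ in $R_j$, is its trigger, and is open in every other mode. All working registers are open in the rest modes.

The ideal run starts at the setup, with all working registers equal to some $S>0$. The relay has rate $-1$ and is the trigger. Every other working register has rate $v-1$, where $vS$ is its target value. With $s=S/(100N)$, the targets are
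$$s_0=s_3=s,\qquad s_1=s_2=2s,\qquad y_w=(1-1/K)s,\qquad y_{z_0}=S.$$
The deadline has rate $-1$ throughout the loop.

Number the executed instructions from 0. Each uses at most nine ticks, and ticks each bank between one and three times. At the start of instruction $j$, all scales therefore lie in $[64^{-j}s,\,2\cdot4^{-j}s]$. The loop lasts at most $24(N+2)s<S/2$, even if it executes infinitely many instructions. The program has two further properties.

- **(P1)** In the ideal run, working registers never exceed $S$. They are positive, except for the trigger at the instant of a transition.
- **(P2)** On every arrow that does not enter $R_1$, the trigger is the only register that is open at the head but not at the tail.

Along a fixed sequence of modes, register values and phase durations depend linearly on the initial values. The working registers other than $w$ evolve independently of $w$ and of $K$. Let $\Lambda\ge2$ be an integer that bounds the sup-norm of their linear map over any one instruction. Set
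$$K=\max\{a,(64\Lambda)^2\}.$$

Finally, replace each mode by two copies, of colours $\chi=0$ and $\chi=1$, and let every arrow change the colour. Number the resulting modes $q=1,\dots,q_{\max}$.

### C. From the Program to a Network

The O-D pairs are the registers and one further pair $c$, the *controller*. Put $B=2^{q_{\max}+2}$ and $k_\tau=g=8B$. Choose a multiple $k\ge6\kappa$ of $2\kappa$ such that all the numbers
$$j_i(q)=k\,\frac{1+r_i(q)}{1+a_i}$$
are integers. Define
$$m=kg,\qquad h=\frac m{2\kappa},\qquad \alpha_q=2h\chi(q)+g+3B+2^q.$$
Note that $h\ge3g$ is a multiple of $g$. Let $f_q=3h$ if $\chi(q)=0$, and $f_q=h$ otherwise.

In $\mathbb Z/m\mathbb Z$, let $H$ be the set of multiples of $h$, and put $\Gamma=H\cup\{\pm\alpha_q\}_q$. If $i$ is open in $q$, let $J_i(q)$ consist of all $k$ multiples of $g$. Otherwise let
$$J_i(q)=\{h+g,\ h+2g,\ \dots,\ h+j_i(q)g\}.$$
This set lies in $(h,2h)$, since $j_i(q)g\le2m/(1+a_i)<h$.

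Using Lemma 1, impose the following conflicts.

- **(C1)** Controller takeoffs at distance $0<d<2m$ conflict, with two exceptions. They are compatible if $d\bmod m\in\Gamma$. They are also compatible if $d>m$ and, modulo $m$, either $d\equiv\alpha_{q'}-\alpha_q$ for an arrow $q\to q'$, or $d\equiv f_q-\alpha_q$ for some $q$.
- **(C2)** A controller takeoff at $x$ and a register takeoff at $x'$ with $|x-x'|\le6m$ conflict, unless $x-x'$ is congruent modulo $g$ to 0 or to some $\alpha_q$.
- **(C3)** A controller takeoff at $x$ also conflicts with a takeoff of register $i$ at $x'$ if $0<x'-x<2m$, $x-x'\equiv\alpha_q\pmod g$, and $(x'-x+\alpha_q)\bmod m\notin J_i(q)$.

Every distance allowed by (C1) is at least $g$. Different registers never conflict, and only the controller's route crosses itself. The demand profile is
$$\lambda_c=\frac1h,\qquad \lambda_i=\frac{\kappa}{(1+a_i)g}<\frac1{6g}.$$

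### D. How the Network Behaves

The controller's fast pattern uses all multiples of $h$ and keeps up with demand. Its slow pattern for mode $q$ uses only the residues $0$ and $\alpha_q$ modulo $m$, and falls behind. That pattern leaves $j_i(q)$ slots per period to register $i$. A register that receives too few slots eventually books ahead of the controller and forces a change of mode. If no successor mode is available, the controller falls into the fast pattern and the queues drain.

If $M$ halts, each round is a fixed finite computation. It is performed on ever larger queues, so errors become rare enough that the slow patterns can last forever. If $M$ does not halt, the sentinel amplifies demand noise until the fast pattern appears. With high probability, this happens before errors in the banks can imitate a halt instruction.

## V. Conclusion

We showed that FCFS takeoff scheduling under independent random demand can execute an arbitrary computation. As a result, its throughput cannot be approximated on general route networks, even when an optimal timetable is evident. An effective characterization of FCFS throughput must therefore restrict the route structure. It remains open whether the result holds when no route crosses itself, and which natural classes of networks admit such a characterization.

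## Appendix A: Booking Patterns

This appendix is deterministic. Throughout it, we assume that the clock is at least $40m$ behind the controller's last booking.

Let $\mathcal A=\{3B+2^q\}_q$ be the set of the $\alpha_q$ modulo $g$. The five sets
$$\mathcal A-\mathcal A,\qquad -(\mathcal A+\mathcal A),\qquad \mathcal A,\qquad -\mathcal A,\qquad \mathcal A+\mathcal A \tag{1}$$
are pairwise disjoint modulo $g$. Indeed, they lie in $(-B/4,B/4)$, $[1.5B,2B)$, $(3B,3.25B]$, $[4.75B,5B)$, and $(6B,6.5B]$, respectively. Moreover, a nonzero difference $2^{q'}-2^q$ determines $q$ and $q'$.

A *clique* is a set of residues modulo $m$ whose differences all lie in $\Gamma$. By (C1), the controller's bookings in any $m$ consecutive slots form a clique.

**Lemma 2.** *The maximal cliques are the cosets of $H$ and the translates of the pairs $\{0,\alpha_q\}$. If the controller has booked $x$, then $x+m$ conflicts with no earlier controller booking.*

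*Proof.* By (1), no triangle has all three differences in $\{\pm\alpha_q\}$. Suppose exactly one difference lies in $H$. The other two, suitably oriented, agree modulo $g$ and hence modulo $m$, which is impossible. Thus every triangle lies in a coset of $H$, and the first claim follows.

A booking in $(x-m,x+m)$ differs from $x$, and hence from $x+m$, by a residue in $\Gamma$. Older bookings are at distance at least $2m$ from $x+m$. ∎

Let $u_0$ be the controller's last booking. Allowing a shift of the time origin, we distinguish two kinds of table.

- The table is *slow* if the controller's bookings in $[u_0-30m,u_0]$ are exactly the slots with residue $0$ or $\alpha_q$, for some $q$, and no register has a booking after $u_0-20m$.
- The table is *fast* if those bookings are exactly the multiples of $h$, and every register booking after $u_0-20m$ is harmless.

Here a slot $x'$ is *harmless* for register $i$ if $-x'$ is congruent modulo $g$ to 0, or to $\alpha_q$ for a mode $q$ in which $i$ is open. A harmless slot conflicts with no controller booking at a multiple of $h$.

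**Lemma 3.** *For every $C_1$ there is $n_1$ with the following property. If the controller's last booking is within $C_1$ of the latest booking in the table, and the next $n_1$ requests all belong to the controller, then the table becomes slow or fast.*

*Proof.* After a bounded number of requests, the controller is beyond the range of all register bookings. By Lemma 2, each of its bookings is then repeated $m$ slots later, so its clique can only grow. Suppose the clique is unchanged for three periods. A residue extending it would be compatible with all bookings in the preceding $2m$ slots, and would have been booked. The clique is therefore maximal after a bounded number of periods, and it then repeats. ∎

Starting from a slow table, call the multiples of $m$ *anchors*. Call a controller booking with residue $\alpha_q$ a *marker of mode $q$*. By (C3), such a marker at $u$ *closes* to register $i$ the multiples of $g$ in $(u,u+2m)$ whose residues are outside $J_i(q)$.

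A register is *early* at the marker $u$ if it already has a booking after $u+2m$ when the controller first books a slot at or after $u+m$.

**Lemma 4.** *Starting from a slow table, the following hold until the event called the release in (a).*

*(a) The controller books every anchor. After a marker $u$ of mode $q$, its next non-anchor booking is the first slot not blocked by a register in this list:*

- *the slot $u+m$;*
- *the slots in $(u+m,u+2m)$ with residue $\alpha_{q'}$, where $q\to q'$;*
- *the slot in $(u+m,u+2m)$ with residue $f_q$.*

*The last slot is never blocked. Booking it is called the* release.

*(b) After $u_0$, each register books only multiples of $g$. It takes them in order, skipping only those closed by a marker and those that pass before its next request arrives.*

*(c) The mode stays $q$ if and only if every early register is open in $q$. If it changes to $q'$, then every early register is open in $q'$.*

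*Proof.* We use induction on the requests.

For (b), let $u$ be the last marker booked so far. Every slot in $(u_0-20m,u+3m]$ is within $6m$ of both an anchor and a marker. By (C2) and (1), a register can use it only if it is a multiple of $g$. The multiples of $g$ after $u+2m$ conflict with no existing controller booking. A register can therefore pass $u+3m$ only by booking these slots consecutively, at its takeoff separation $g$.

For (a), register bookings at multiples of $g$ block no multiple of $h$. Thus anchors repeat, by Lemma 2. Since $\{0,\alpha_q\}$ is maximal, only the anchor is available in $(u,u+m)$.

Now consider a non-anchor slot in $(u+m,u+2m)$, with residue $v$. The preceding anchor forces $v\in\Gamma$. Compare $v-\alpha_q$ with the exceptions in (C1), using (1):

- if $v\in H$, then $v=f_q$;
- if $v=\alpha_{q'}$, then $q\to q'$ is an arrow;
- the case $v=-\alpha_{q'}$ is impossible.

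Conversely, the listed slots are compatible with the anchors and with $u$. Earlier markers are at distance at least $2m$. Since arrows change colour, the slot with residue $f_q$ comes last.

For (c), an early register holds the first multiple of $g$ after $u+2m$. Its residue is $2g$ or $2h+2g$, which is outside $(h,2h)$. That booking blocks every marker in the list whose mode does not have the register open. Conversely, a booking that blocks $u+m$ belongs to a register that is not open in $q$. It lies after $u+2m$, since otherwise it would conflict with $u$. ∎

**Lemma 5.** *A fast table stays fast. Each later register request books within $2g$ of the maximum of its previous booking, the clock, and $u_0$. After a release, the table becomes fast within a bounded number of controller requests, provided that the clock stays behind the last marker during these requests.*

*Proof.* Consider a register slot preceded, within $2m$, by two consecutive booked multiples of $h$. A set contained in $(h,2h)$ has no two residues that differ by $h$. Thus (C2) and (C3) permit the slot only if it is harmless.

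A register can pass the controller's last booking only in steps of $g$ from a harmless slot, so all its new bookings after $u_0-20m$ are harmless. The controller then continues its pattern, by Lemma 2. Multiples of $g$ are always harmless, which gives the bound $2g$.

After a release, the argument for Lemma 4(b) still keeps the register bookings beyond the last marker at multiples of $g$. The residues $0$ and $f_q$ therefore repeat. As in Lemma 3, the clique grows to $H$. ∎

## Appendix B: Register Dynamics

Fix $\rho\in[2/\kappa,1]$, and put $\theta=1/(\rho\kappa)\in[1/\kappa,1/2]$. Constants may depend on the network and on $\rho$. They do not depend on the initial table or on the parameter $L$, which is always taken sufficiently large.

Measure time from the step at which our analysis starts. Let $\mathcal G$ be the event that, for all $p$, $t\ge0$, and $l\ge1$, the number of requests of $p$ in $(t,t+l]$ differs from $\rho\lambda_pl$ by at most $(L+t+l)^{0.01}\sqrt l$. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G)\to1$ as $L\to\infty$.

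Suppose that $L$ and the times under consideration are $O(S)$. On $\mathcal G$, any $l$ consecutive inter-arrival times of $p$ then sum to
$$\frac{l}{\rho\lambda_p}+O\big(S^{0.01}\sqrt l+S^{0.02}\big). \tag{2}$$
Put $\varepsilon=S^{0.03}$, which dominates every term of order $S^{0.02}$.

Suppose the table is slow at a step $t_0\le3L$, with $u_0-t_0\ge L/2$. Before the release, the controller books at most two slots per period on average, while $\rho\lambda_cm\ge4$. Its last booking therefore moves away from the clock, and Appendix A applies on $\mathcal G$.

We follow the system along the slots $x\ge u_0$, rather than along the clock. The mode at $x$ is that of the last marker at or before $x$. Let $\sigma_p(x)$ be the arrival time of the first request of $p$ that books a slot after $x$. Define the *age* and the register values by
$$A(x)=x-\sigma_c(x),\qquad y_i(x)=\sigma_i(x)-\sigma_c(x).$$
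Register $i$ is *idle* at $x$ if $\sigma_i(x)>x$, and *caught up* if $|\sigma_i(x)-x|\le\varepsilon$. By (2), we always have $\sigma_i(x)\le x+O(S^{0.02})$. The *duration* of a stretch of $l$ slots is $\theta l$.

**Lemma 6.** *On $\mathcal G$, the following hold before the release.*

*(a) Over $l$ slots, $\sigma_c$ increases by between $\theta l/2$ and $\theta l$, up to an error $O(S^{0.51})$. In particular, $L+x=O(A(x))$.*

*(b) Suppose $i$ is never idle in a phase of mode $q$ and duration $\Delta$. Then $y_i$ changes by*
$$r_i(q)\Delta+\nu_i-\nu_c+O(1). \tag{3}$$
*Here $\nu_p=O(S^{0.51})$ is the centred sum of the inter-arrival times through which $\sigma_p$ advances in the phase.*

*(c) We always have $y_i\ge-\varepsilon$.*

*(d) Suppose $i$ is open throughout a stretch. Once idle, it is caught up for the rest of the stretch. It is idle somewhere in the stretch if the length of the stretch is at least one third of the age at its end.*

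*(e) A phase can end only when some register that is not open has $y_i\le\varepsilon$. If an arrow not entering $R_1$ is followed, its trigger has $|y_i|\le\varepsilon$. If the trigger of an outgoing arrow is the only register with $y_i\le\varepsilon$ at the end of a phase, that arrow is followed.*

*(f) A stretch that starts at $x$, and throughout which some fixed register has rate $-1$, has length at most $3\kappa A(x)$.*

*Proof.* The controller books one anchor and at most one marker per $m$ slots. Together with (2), this gives (a).

Within one mode, the controller books two slots per period. A register that is not idle books $j_i(q)$ slots per period, by Lemma 4(b). Multiplying by the mean inter-arrival times gives the increments $\Delta$ and $(1+r_i(q))\Delta$, up to $O(1)$. This proves (b).

For (c), all requests booked after $u_0$ arrive after $t_0$. Hence $y_i\ge-C'S^{0.02}$ on $[u_0,u_0+2m]$, for a large constant $C'$. Suppose $y_i(x)<-C'S^{0.02}$ at a later slot. The next request of $i$ then arrives before any marker after $x-2m$ is booked, so it takes the next multiple of $g$. During an excursion below this level, $\sigma_i$ has mean slope $1/(g\rho\lambda_i)>6$, while $\sigma_c$ has mean slope at most $1/2$. By (2), the depth of the excursion is $O(S^{0.02})$.

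For (d), an open register that is not idle also has mean slope above 6. By (2), its lag $x-\sigma_i(x)$ remains $O(S^{0.02})$ once it has been idle. Let $A$ be the age at the end of the stretch. The initial lag is at most $A+o(A)$, by (a) and (c). Without an idle slot, a stretch of length $A/3$ would reduce it by at least $5A/3-o(A)$, which is impossible.

For (e), an early register has $y_i\le O(S^{0.02})$. The first two claims follow from Lemma 4(c), property (P2), and part (c). For the third, the trigger must be early. In a race, it therefore blocks the other successor. A register with $y_i>\varepsilon$ has no booking after the current marker when the next marker is chosen. The trigger is open in its own successor, so nothing blocks that successor.

In (f), all slots of the register are closed, so $\sigma_i$ stays below $x+\varepsilon$. Meanwhile $\sigma_c$ has slope at least $1/(2\kappa)$, by (a). The claim follows from (c). ∎

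## Appendix C: Analysis of One Round

We keep the setting of Appendix B. Suppose a setup phase starts at slot $x_0$, and its first marker is booked at step $t^*$. Put $S=x_0-t^*$. Call this entry to the setup *clean* if $x_0-S/2\ge u_0$ and only rest modes occur in $[x_0-S/2,x_0)$. This condition is determined by the history up to $t^*$.

On $\mathcal G$, we have $A(x_0)=S+O(\varepsilon)$. By Lemma 6(d), every working register at a clean entry satisfies
$$y_i(x_0)=S+O(\varepsilon).$$
By Lemma 6(f), the setup and the following loop occupy $O(S)$ slots.

We check when (3) applies. In the setup, $\sigma_i$ has mean slope at most $1/2$ for each working register. These registers can thus be idle only in the first $O(\varepsilon)$ slots, which adds an error $O(\varepsilon)$. After the setup, the age is at least $2S-o(S)$. A register of value at most $S+o(S)$ is then not idle.

Consequently, (3) and Lemma 6(e) show that the actual run obeys the linear equations of the ideal run, with additive terms $\nu_p$ and $O(\varepsilon)$ in each phase. This remains true while both runs follow the same modes and the working registers stay below $S+o(S)$.

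**Lemma 7.** *If $M$ halts, then on $\mathcal G$ every clean entry is followed by another, with no release in between.*

*Proof.* The ideal run has a fixed number of phases before it reaches $R_1$. By (P1) and homogeneity, the values that must be positive are bounded below by a fixed multiple of $S$. The accumulated errors are $O(S^{0.51})$. The timers are caught up by the end of the setup, by Lemma 6(d). Induction with Lemma 6(c),(e) now shows that every phase ends with the arrow of the ideal run.

Each rest mode then starts with its timer caught up. It lasts until $\sigma_c$ reaches the slot at which the mode started, up to $O(\varepsilon)$. Its length is therefore the age at its end, up to $O(\varepsilon)$. By Lemma 6(d), all other registers are caught up at that point, so the next arrow is followed. The visit to $R_3$ makes the next entry clean. ∎

**Lemma 8.** *Suppose $M$ never halts. The probability that $\mathcal G$ holds, a first clean entry occurs, and the loop following it reaches $R_1$ tends to zero as $L\to\infty$, uniformly in the initial table.*

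*Proof.* Condition on the history up to $t^*$ for the first clean entry. On $\mathcal G$ we have $L=O(S)$, so we may restrict attention to such histories. Put $n=\lceil0.6\log_KS\rceil$.

*The first $n$ instructions are executed correctly.* During instruction $j\le n$, the working registers other than $w$ deviate from the ideal run by $O(\Lambda^jS^{0.51})$. Since $K\ge(64\Lambda)^2$, we have $(64\Lambda)^n=O(S^{0.3})$. These deviations are therefore $o(64^{-j}S)$, which is negligible compared with every bank scale. By Lemma 6(c),(e), no race can be won by the wrong bank.

The sentinel does not become idle either. Its deviation during instruction $j$ is $O(K^jS^{0.51})$. Its value is also $O(4^{-j}S)$, because it passes within $\varepsilon$ of zero in each tick of bank 3 and is open only during the first phase of that tick. Use the first bound when $K^j\le S^{0.4}$, and the second otherwise.

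Since $M$ never halts, the loop can reach $R_1$ only after completing the first $n$ instructions of the ideal run.

*Completing them requires a near cancellation.* Let $\omega_j$ be the deviation of $y_w$ at the start of instruction $j$. After the split phase, $y_w$ equals $K(y_{(3,1)}-y_w)$, evaluated at the start of the instruction, plus noise. Hence
$$\omega_{j+1}=-K\omega_j+\ell_j.$$
Here $\ell_j$ is a linear form with bounded coefficients. Its arguments are the deviations of the other working registers and the additive terms of instruction $j$.

If instruction $n$ is reached, then $|\omega_n|=O(S)$. As $K^n\ge S^{0.6}$, we obtain
$$\Big|\omega_0+\sum_{j<n}(-K)^{-j-1}\ell_j\Big|=O(S^{0.4}). \tag{4}$$

Expand the expression in (4) in the additive terms. The coefficients are determined by the ideal run. A term from the setup has coefficient $O(1)$. A term from instruction $j$ has coefficient
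$$O\Big(\sum_{j'\ge j}K^{-j'}\Lambda^{j'-j}\Big)=O(K^{-j}).$$
The term $\nu_w$ from the setup appears only in $\omega_0$, with coefficient 1.

*The cancellation is unlikely.* Number the controller's requests from step $t^*$, and each register's requests from step $x_0$. Every $\nu_p$ is a centred sum over a random range of these indices. Replace that range by the one that the ideal run assigns to the same phase, with endpoints rounded to integers.

In instruction $j$, the endpoints move by $O(K^jS^{0.51})$. In the setup, they move by $O(S^{0.51})$. By (2), the total change in (4) is
$$O\Big(\sum_{j\ge0}K^{-j}S^{0.01}(K^jS^{0.51})^{1/2}\Big)=O(S^{0.27}).$$
The terms $O(\varepsilon)$ contribute $O(\varepsilon)$ in total.

Given the history up to $t^*$, the new ranges are deterministic, and for each pair they are disjoint across phases. Thus, on $\mathcal G$, (4) implies
$$|X+Y|=O(S^{0.4}),$$
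where $X$ is the sentinel's setup term and $Y$ is independent of $X$. The sentinel's setup rate exceeds $-1$, so $X$ is a sum of $\Theta(S)$ independent, identically distributed, non-degenerate centred geometric variables. By the central limit theorem, the probability that $X$ lies in a given interval of length $O(S^{0.4})$ tends to zero, uniformly over such intervals. Conditioning on $Y$ finishes the proof. ∎

## Appendix D: Proof of Theorem 1

### Part 1

Offer the controller every multiple of $h$, and every register every multiple of $g$. By (C1)–(C3), this timetable is conflict-free. For $\rho<1$, every pair is a queue with periodic service faster than its arrivals, so its mean length is bounded.

By Lemma 2, no schedule has more than $2\kappa=m/h$ controller takeoffs in $m$ consecutive slots. No policy is therefore under-saturated for $\rho>1$.

### Part 2

Suppose $M$ never halts, and fix $\rho\in[2/\kappa,1)$. Let $W(t)$ be the distance from the clock to the latest booking, or zero if no booking lies ahead. Conflicts have range at most $6m$, so $W$ increases by at most a constant per step. Also, $Q_p(t)\le W(t)$.

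We first prove the following claim. There is $C_0$ such that, from every reachable table with $W=L$,
$$\mathbb P\big(W(t)\le L/2\text{ for some }t\le C_0L\big)=1-o(1), \tag{5}$$
uniformly in the table. In proving it, we may assume that $W>L/2$ until stated otherwise.

*Step 1: The table becomes slow or fast.* Divide time into blocks of $n_0$ steps. Let $Z$ be $g$ times the largest number of requests that any register receives in a block. Since $g\lambda_i<1/6$, we can fix $n_0$ so that $\mathbb E[Z]\le n_0/2$.

Call a block *close* if, at its end, the controller's last booking is within $C_1=gn_0+g+6m$ of the latest booking. After a close block, the event in Lemma 3 occurs in the next $n_1$ steps with probability bounded away from zero. With probability $1-o(1)$, the table is therefore slow or fast before $\sqrt L$ close blocks have passed.

At the end of any other block, the latest booking belongs to a register. The last $gn_0+g$ slots up to that booking are outside the controller's range. Working backwards, each booking of that register in the block was exactly $g$ after its predecessor. The latest booking therefore advanced by at most $Z$ during the block.

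Suppose that at most $\sqrt L$ close blocks occur by step $2L$. By the law of large numbers, outside an event of probability $o(1)$, the latest booking has then advanced by at most $L+o(L)$. This would give $W(2L)<L/2$. Hence, with probability $1-o(1)$, Lemma 3 produces a slow or fast table by step $3L$. The controller then holds the latest booking, and $L/2<W=O(L)$.

*Step 2: A slow table is released.* Work on $\mathcal G$, and assume that no release has yet occurred. Put $A_0=A(u_0)$, and consider the slots in $[u_0,u_0+2A_0]$.

Each slot follows at most two markers within distance $2m$, and each marker closes slots to at most one timer. Some timer $z_j$ therefore has at least one third of the multiples of $g$ in this stretch available. If it were never idle, $\sigma_{z_j}$ would increase by at least $4A_0-o(L)$. By Lemma 6(c), it can increase by at most $3A_0+o(L)$. So $z_j$ is idle somewhere in the stretch.

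By Lemma 6(d), $z_j$ is caught up at some slot $x_1$ of the current or next visit to $R_j$. That visit lasts until $\sigma_c\ge x_1-O(\varepsilon)$. At the following entry to the setup, the age is thus at most the distance from $x_1$, plus $O(\varepsilon)$. That entry is clean.

Each rest mode, the setup, and the whole loop has a register of rate $-1$ throughout. Only a bounded number of such stretches lie between $u_0+2A_0$ and the end of the loop after this entry. By Lemma 6(f), they end by slot $O(L)$.

By Lemma 8, the loop after the first clean entry reaches $R_1$ with probability $o(1)$. A release therefore occurs by step $O(L)$, with probability $1-o(1)$. By Lemma 5, the table is fast $O(L^{0.02})$ steps later. By Lemma 6(c), only $O(L^{0.03})$ register requests have been booked after the last marker. No register booking is then more than $O(L^{0.03})$ beyond the controller's last booking.

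*Step 3: A fast table drains.* In a fast table, the controller's last booking advances by $h$ per request, at mean speed $\rho<1$. By Lemma 5, a register's last booking advances by at most $2g$ per request, apart from following the clock or jumping to $u_0$. This corresponds to a mean speed below $\rho/3$.

On $\mathcal G$, the registers therefore never get more than $O(L^{0.03})$ beyond the controller. The distance from the clock to the controller's last booking decreases at rate $1-\rho$. Hence $W\le L/2$ after $O(L)$ further steps, while the standing assumption of Appendix A still holds. This proves (5).

*Step 4: The mean queues are bounded.* Let $\tau$ be the first step with $W\le L/2$, truncated at $C_0L$. Since $W=O(L)$ up to $\tau$, (5) gives a constant $L_0$ such that, for $L\ge L_0$,
$$\mathbb E[W(\tau)^2]\le L^2/2,\qquad \sum_{t<\tau}W(t)=O(L^2).$$
Iterating, the expected sum of $W(t)$ until $W<L_0$ is $O(L^2)$.

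The bookings at or after slot $t-6m$, measured relative to $t$, form a Markov chain. Its set $F$ of reachable states with $W<L_0$ is finite. Let $T_F$ be the first return time to $F$. Decomposing according to the last visit to $F$ gives, for every $t$,
$$\mathbb E[W(t)]\le\sum_{\xi\in F}\mathbb E_\xi\Big[\sum_{0\le t'<T_F}W(t')\Big]<\infty.$$
The network is therefore under-saturated.

### Part 3

Suppose $M$ halts, and fix $\rho\in[2/\kappa,1]$. Let $q$ be a copy of $R_1$. Starting from the empty system, the following has positive probability. The controller receives its first two requests at steps $0$ and $\alpha_q$, and then one at every step for a long time, while no register receives any.

The table is then slow, and its pattern extends back to the clock. Its last booking is $L$ ahead of the clock, with $L$ as large as we wish. Restart time at this point, with $L$ so large that $\mathbb P(\mathcal G)\ge1/2$.

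On $\mathcal G$, every register other than $z_1$ is caught up at $u_0$, since it starts with no requests and all its slots are available. By Lemma 6(d)–(f), the program moves to $R_2$. As in the proof of Lemma 7, it then passes through $R_3$ to a clean entry. By Lemma 7, no release ever occurs.

The controller thus has a long-run takeoff rate of at most $2/m$, while its requests arrive at rate $\rho\lambda_c\ge4/m$. With positive probability,
$$\liminf_{t\to\infty}\frac{Q_c(t)}{t}\ge\frac2m.$$
By Fatou's lemma, $\mathbb E[Q_c(t)]\to\infty$. Together with Part 1, this gives $\rho_{\rm FCFS}\le2/\kappa$. ∎
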